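\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\re}{Re}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cemb}{C_{\mathrm{emb}}}
\newcommand{\Ctest}{C_{\mathrm{test}}}
\newcommand{\Cbox}{C_{\mathrm{box}}}
\newcommand{\Cosc}{C_{\mathrm{osc}}}
\newcommand{\Cpack}{C_{\mathrm{pack}}}

\begin{document}

\title{Carleson measures for generalised Zen spaces and $L^2$-admissibility with doubling weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the measures $\mu$ on the right half-plane for which Kucik's generalised Zen space $A^p(\Cp,(\nu_n)_{n=0}^m)$ embeds in $L^q(\mu)$, for every finite $m$, all doubling measures $\nu_n$ and all $1<p\le q<\infty$. If $p=q\le2$, the criterion is one testing condition over Carleson squares. If $p=q>2$, a packing condition is added. If $p<q$, it is a bound on the masses of the squares. We deduce a criterion for $L^2_w$-admissibility of scalar control operators for diagonal semigroups on Hilbert space. It holds for every pointwise doubling weight $w$, monotone or not, and the spectrum need not lie in a sector. An example shows that the Carleson measures for these spaces need not be invariant under bi-Lipschitz changes of the imaginary coordinate.
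\end{abstract}

\section{Introduction}

For a diagonal semigroup, admissibility with inputs in $L^2_w(0,\infty)$ is a question about Carleson measures for a space of Laplace transforms. Jacob, Partington and Pott \cite{JPP13,JPP14} answered it when this is a Zen space, which forces $w$ to be non-increasing. To reach other weights, Kucik \cite{K1} introduced the spaces $X=A^p(\Cp,(\nu_n)_{n=0}^m)$, normed by Zen norms of $F,F',\dots,F^{(m)}$. They include Hardy, Bergman, Dirichlet and Hardy--Sobolev spaces, as well as spaces which resemble different members of this list at different scales. In \cite{K2,K3} he gave a necessary condition for $X\hookrightarrow L^q(\mu)$, and sufficient conditions for certain spaces and for sectorial measures. He left the characterisation open, even for $p=q=2$.

The purpose of this paper is to solve that problem for finite $m$ and $1<p\le q<\infty$. For $1<p\le2$, we prove that $X\hookrightarrow L^p(\mu)$ if and only if
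\[
\Big|\int_QF\,d\mu\Big|\le C\mu(Q)^{1/p'}\|F\|_X
\]
for all Carleson squares $Q$ and all bounded $F\in X$. For $p>2$ one adds a packing condition. We also give an equivalent form in terms of the wavelet coefficients of $\mu$. In particular, if $w(s)\asymp w(t)$ for $t\le s\le 2t$, then the Laplace transform maps $L^2_w(0,\infty)$ boundedly into $L^2(\mu)$ exactly when
\begin{equation}\label{eq:L2test}
\int_0^\infty\Big|\int_Qe^{-tz}\,d\mu(z)\Big|^2\frac{dt}{w(t)}\le C\mu(Q)\qquad\text{for all Carleson squares }Q.
\end{equation}

Earlier characterisations treat particular parts of this scale, mostly on the disc. For $m=0$ see \cite{JPP13,PR15}. For Dirichlet and Besov spaces, which are governed by a positive kernel, see Stegenga \cite{St}, Kerman and Sawyer \cite{KS}, and Arcozzi, Rochberg and Sawyer \cite{ARS}. Hu and Zhou \cite{HZ} recently settled the critical space $\mathcal D^p_{p-1}$, $p>2$, using a harmonic reduction, martingales and a packing condition. The half-plane analogue of that space is one member of our class. Testing with cancellation was applied to Hilbert spaces on the ball by Tchoundja \cite{Tch} and by Volberg and Wick \cite{VW}. Our splitting into a martingale part and a paraproduct follows the two-weight theory of Nazarov, Treil and Volberg \cite{NTV}; see also Lacey and Li \cite{LL}. The difficulties specific to $X$ are that it has no fixed order of smoothness and that, for $p\ne2$, its norm mixes $\ell^2$ and $\ell^p$ sums over scales in $m+1$ unrelated ways.

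Section \ref{sec:spaces} defines the spaces and describes their wavelet coefficients. Section \ref{sec:reduction} reduces the embedding to two positive dyadic inequalities. Section \ref{sec:main} contains our main result, Theorem \ref{thm:main}, and its counterpart for $p<q$. Section \ref{sec:adm} gives the application to admissibility. It ends with an example showing that the criterion cannot have the form anticipated in the closing remark of \cite{K3}.

\section{Generalised Zen spaces and wavelet coefficients}\label{sec:spaces}

We write $z=x+iy$ and $\Cp=\{x>0\}$. Intervals $I\subset\mathbb R$ are bounded, closed on the left and open on the right. The \emph{Carleson square} over $I$ is
\[
Q_I=\{x+iy:\ 0\le x<|I|,\ y\in I\}.
\]
Throughout, $\mu$ is a positive Borel measure on $\Cp$ which is finite on bounded sets, as it must be if any of our embeddings is bounded.

Fix $1<p<\infty$, $p'=p/(p-1)$ and an integer $m\ge0$. Let $\tilde\nu_0,\dots,\tilde\nu_m$ be positive Radon measures on $[0,\infty)$ such that $\tilde\nu_0\neq0$ and
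\begin{equation}\tag{$\Delta_2$}
\tilde\nu_n[0,2t)\le R\,\tilde\nu_n[0,t)\qquad(t>0,\ 0\le n\le m).
\end{equation}
Put $d\nu_n=d\tilde\nu_n(x)\,dy$. The space $X=A^p(\Cp,(\nu_n)_{n=0}^m)$ consists of the analytic functions on $\Cp$ with
\[
\|F\|_X^p=\sum_{n=0}^m\sup_{\varepsilon>0}\int_{\overline{\Cp}}|F^{(n)}(z+\varepsilon)|^p\,d\nu_n(z)<\infty .
\]
If $F\in X$, then $F(\cdot+\varepsilon)\in H^p(\Cp)$ for all $\varepsilon>0$ (see \cite[Section 4]{PS}). In Sections \ref{sec:spaces}--\ref{sec:main}, implicit constants depend only on $m$, $R$ and the exponents, unless further parameters are named.

Let $\D_j$ be the set of dyadic intervals of length $2^{-j}$, called the intervals of \emph{level} $j$, and let $\D=\bigcup_{j\in\mathbb Z}\D_j$. For $I\in\D_j$ put
\[
v_n(j)=2^{jnp}\tilde\nu_n[0,2^{-j}),\qquad
\kappa_I=\kappa_j=\sum_{n=0}^m\frac{\nu_n(Q_I)}{|I|^{np}}=2^{-j}\sum_{n=0}^mv_n(j).
\]
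Then $\kappa_{j+1}\asymp\kappa_j$. Since $\tilde\nu_0\ne0$, the numbers $\kappa_j$ grow at least geometrically as $j\to-\infty$. The necessary condition of \cite{K3} reads $\mu(Q_I)\le C\kappa_I^{q/p}$.

\begin{definition}
For a sequence $c=(c_j)_{j\in\mathbb Z}$ let
\[
\|c\|_E^p=\sum_{n=0}^m\int\Big(\sum_{2^{-j}>x}4^{jn}|c_j|^2\Big)^{p/2}d\tilde\nu_n(x).
\]
For a family $a=(a_I)_{I\in\D}$ write $a_j(y)=a_I$ when $y\in I\in\D_j$, and let
\[
\|a\|^p=\int_{\mathbb R}\|(a_j(y))_j\|_E^p\,dy .
\]
For a non-negative family $b$ and $\tau\in\{1,2\}$ with $\tau<p$, let
\[
[b]_\tau=\bigg(\int_{\mathbb R}\ \sup_{\|c\|_E\le1}\Big(\sum_j2^jb_j(y)|c_j|^\tau\Big)^{p/(p-\tau)}dy\bigg)^{1-\tau/p}.
\]
Families indexed by a subset of $\D$ are extended by zero.
\end{definition}

A family with the single entry $a_I=1$ has $\|a\|^p=\kappa_I$. In general $\|a\|^p=\sum_n\int U_n(a,x)^p\,d\tilde\nu_n(x)$, where
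\[
U_n(a,x)=\Big\|\Big(\sum_{|I|>x}|I|^{-2n}|a_I|^2\chi_I\Big)^{1/2}\Big\|_{L^p(\mathbb R)} .
\]
Applying $(\Delta_2)$ to level sets gives, for non-increasing $\phi\ge0$,
\begin{equation}\label{eq:dil}
\int\phi(x/2)\,d\tilde\nu_n(x)\le R\int\phi\,d\tilde\nu_n .
\end{equation}
We denote the uncentred Hardy--Littlewood maximal operator by $\mathcal M$.

\begin{lemma}\label{lem:seq}
\begin{enumerate}
\item Put $(Va)_J=\sum\{|a_I|:I\subset3J,\ |I|=|J|/2\}$. Then $\|Va\|\le C_0\|a\|$ with $C_0=C_0(m,p,R)$. For each integer $d$, the shift $(a_I)\mapsto(a_{I+d|I|})$ is also bounded.
\item We have $\sup_{\|a\|\le1}\sum_Ib_I|a_I|^\tau\asymp[b]_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(Va)_j\le6\mathcal Ma_{j+1}$, the Fefferman--Stein inequality gives $U_n(Va,x)\lesssim U_n(a,x/2)$, and \eqref{eq:dil} applies. Shifts are treated in the same way.

In the second part, the upper bound is H\"older's inequality. For the lower bound we may take $b$ finitely supported. Choose a step function $c(y)$ with
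\[
\int\|c(y)\|_E^p\,dy=1,\qquad \int\sum_j2^jb_j(y)|c_j(y)|^\tau dy=[b]_\tau ,
\]
and let $a_I^\tau$ be the mean of $|c_j|^\tau$ over $I\in\D_j$. Then $\sum b_Ia_I^\tau=[b]_\tau$. To see that $\|a\|\lesssim1$, fix $n$ and $x$. Use the Fefferman--Stein inequality if $\tau=1$, and the dual form of Doob's inequality in $L^{p/2}$ if $\tau=2$.
\end{proof}

By induction, for $l\ge1$,
\begin{equation}\label{eq:Vl}
(V^la)_J\ge\sum\{|a_I|:\ I\subset3J,\ |I|=2^{-l}|J|\}.
\end{equation}

Fix $N\ge m+3$ with $2^{N-2}\ge\max(C_0,R)$, and a sufficiently regular real Daubechies wavelet $\psi$. For $I=2^{-j}[k,k+1)$ put $\psi_I(y)=\psi(2^jy-k)$. Let $I^*$ be the concentric dilate of $I$ by a fixed odd integer $L$, so large that $I^*$ contains the support of $\psi_I$. We use the following standard facts \cite{Me,FJW}.
\begin{itemize}
\item The wavelet $\psi$ belongs to $C_c^N$ and is the $N$th derivative of a compactly supported function.
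\item The projection onto the span of the wavelets of level at most $j$ has a kernel of size $O(2^j)$, supported within $O(2^{-j})$ of the diagonal.
\item Every $f\in L^p$ has an unconditional expansion $f=\sum a_I\psi_I$, and
\begin{equation}\label{eq:W}
\|f^{(k)}\|_p\asymp\Big\|\Big(\sum_I|I|^{-2k}|a_I|^2\chi_I\Big)^{1/2}\Big\|_p\qquad(|k|\le N).
\end{equation}
\end{itemize}
Negative $k$ will occur only when $\hat f$ has compact support not containing $0$.

Let $\mathcal Cf(z)=\frac1{2\pi}\int\frac{f(t)}{z-it}\,dt$. The Poisson integral of $f$ is $\mathcal Pf=\mathcal Cf+\overline{\mathcal C\bar f}$.

\begin{lemma}\label{lem:wav}
Let $f=\sum a_I\psi_I$.
\begin{enumerate}
\item If $a$ is finitely supported, then $\mathcal Cf$ is bounded and $\|\mathcal Cf\|_X\lesssim\|a\|$.
\item If $f$ is the boundary function of $F\in X\cap H^p$, then $\|a\|\lesssim\|F\|_X$.
\end{enumerate}
\end{lemma}

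\begin{proof}
Let $M_n(x)=\|\partial_y^n\mathcal Pf(x+i\cdot)\|_p$. This is non-increasing in $x$, and $M_n(0)\asymp U_n(a,0)$ by \eqref{eq:W}. Fix $x>0$.

For the first part write $f=\sum_{l\ge0}f_l$, where $f_0$ collects the terms with $|I|>x$, and $f_l$ for $l\ge1$ those with $2^{-l}x<|I|\le2^{1-l}x$. By \eqref{eq:W}, $\|f_0^{(n)}\|_p\lesssim U_n(a,x)$. For $l\ge1$ we have $f_l=g_l^{(N)}$, where
\[
\|g_l\|_p\lesssim(2^{-l}x)^{N+n}U_n(a,2^{-l}x).
\]
The derivative of order $N+n$ of the Poisson kernel has $L^1$ norm $O(x^{-N-n})$. Hence
\[
M_n(x)\lesssim\sum_{l\ge0}2^{-Nl}U_n(a,2^{-l}x).
\]
Take norms in $L^p(\tilde\nu_n)$, and use \eqref{eq:dil} and the boundedness of the Riesz projection. The function $\mathcal Cf$ is bounded because $\hat f\in L^1$.

For the second part take instead a smooth frequency decomposition $f=\sum f_l$, with $f_0$ carried by $|\xi|\le2/x$ and $f_l$ by $|\xi|\asymp2^l/x$. The spectrum of $f$ lies in a half-line. Thus $f_l$ is the convolution of $F(2^{-l}x+i\cdot)$ with a function of bounded $L^1$ norm, and $\|f_l^{(n)}\|_p\lesssim M_n(2^{-l}x)$. By \eqref{eq:W}, $f_0$ contributes $O(M_n(x))$ to $U_n(a,x)$. For $l\ge1$ we use $|I|^{-n}\le x^{-N}|I|^{N-n}$, \eqref{eq:W} and Bernstein's inequality. They bound the contribution of $f_l$ by a multiple of $x^{-N}\|f_l^{(n-N)}\|_p\lesssim2^{-Nl}\|f_l^{(n)}\|_p$. Therefore
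\[
U_n(a,x)\lesssim\sum_{l\ge0}2^{-Nl}M_n(2^{-l}x).
\]
Since $\|F\|_X^p=\sum_n\int M_n^p\,d\tilde\nu_n$, we conclude by \eqref{eq:dil}.
\end{proof}

Not all moments of $\psi$ vanish, so $\mathcal C\psi(z)\sim cz^{-k}$ at infinity for some $k$ and some $c\ne0$. Hence there are an integer $d$ and $\gamma\in\mathbb C$ with $\re(\gamma\mathcal C\psi)\ge1$ on $Q_{[d,d+1)}$. By Lemmas \ref{lem:seq} and \ref{lem:wav}, the bounded functions $\Phi_I=\gamma\,\mathcal C\psi_{I-d|I|}$ satisfy, for finite sums,
\begin{equation}\label{eq:Phi}
\re\Phi_I\ge1\ \text{ on }Q_I,\qquad\Big\|\sum a_I\Phi_I\Big\|_X\lesssim\|a\| .
\end{equation}

\section{Reduction to two positive inequalities}\label{sec:reduction}

\begin{definition}
For $I\in\D$ let $\theta_I(z)=\psi_I(y)$ if $x<|I|$, and $\theta_I(z)=0$ otherwise. The \emph{wavelet coefficients} of $\mu$ are
\[
\beta_I=\int\theta_I\,d\mu .
\]
\end{definition}

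These numbers vanish when $\mu$ is invariant under vertical translations. They measure how far $\mu$ is from having that property near $Q_I$.

Besides $\D$ we use the nested grid $\D'=\{2^{-j}([k,k+1)+(-1)^j/3):j,k\in\mathbb Z\}$. Endpoints of intervals of length $\ell$ from the two grids are at least $\ell/3$ apart. So, having fixed an integer $r$ with $2^r>3L$, we can choose for each $I\in\D$ an interval $\hat I\in\D\cup\D'$ with $I^*\subset\hat I$ and $|\hat I|=2^r|I|$. Note that $|\beta_I|\lesssim\mu(Q_{\hat I})$, and that at most $2^r$ intervals share the same $\hat I$.

For finitely supported $a$ put
\[
\Theta a=\sum a_I\theta_I,\qquad Sa=\Big(\sum|a_I|^2\chi_{Q_I}\Big)^{1/2},\qquad
\Pi a=\sum\frac{|a_I\beta_I|}{\mu(Q_{\hat I})}\chi_{Q_{\hat I}},
\]
where $0/0=0$. Given $1<q<\infty$, let $\Cemb$, $C_S$, $C_\Pi\in[0,\infty]$ be the best constants in
\[
\|F\|_{L^q(\mu)}\le\Cemb\|F\|_X,\quad\|Sa\|_{L^q(\mu)}\le C_S\|a\|,\quad\|\Pi a\|_{L^q(\mu)}\le C_\Pi\|a\| .
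\]

\begin{lemma}\label{lem:err}
For finitely supported $a$ and $f=\sum a_I\psi_I$,
\begin{align}
\|\mathcal Pf-\Theta a\|_{L^q(\mu)}&\lesssim C_S\|a\|,\label{eq:err1}\\
\Big\|\Theta a-\sum\frac{a_I\beta_I}{\mu(Q_{\hat I})}\chi_{Q_{\hat I}}\Big\|_{L^q(\mu)}&\lesssim C_S\|a\|.\label{eq:err2}
\end{align}
\end{lemma}

\begin{proof}
Let $y_I$ be the left endpoint of $I$. We claim that
\[
|\mathcal P\psi_I(z)-\theta_I(z)|\lesssim\frac{x}{|I|}\Big(1+\frac{|z-iy_I|}{|I|}\Big)^{-N}.
\]
It suffices to take $I=[0,1)$. For bounded $|z|$ the claim follows from $\xi\hat\psi(\xi)\in L^1$. For large $|z|$ we have $\theta_I(z)=0$, and $N$ integrations by parts give $|\mathcal P\psi(z)|\lesssim x|z|^{-N-2}$.

Given $z$ and $I$, let $l\ge1$ be least with $|z-iy_I|<2^{l-1}|I|$. The interval $J\in\D$ of length $2^l|I|$ containing $y$ satisfies $z\in Q_J$ and $I\subset3J$. By \eqref{eq:Vl},
\[
|\mathcal Pf-\Theta a|\lesssim\sum_{l\ge1}2^{-(N-1)l}\sum_J\frac x{|J|}(V^la)_J\chi_{Q_J}\le2\sum_{l\ge1}2^{-(N-1)l}S(V^la).
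\]
Since $\|V^la\|\le2^{(N-2)l}\|a\|$, this proves \eqref{eq:err1}.

For \eqref{eq:err2} we may split $a$ in two and assume that all the $\hat I$ lie in one grid. For $K$ in that grid put
\[
h_K=\sum_{\hat I=K}a_I\Big(\theta_I-\frac{\beta_I}{\mu(Q_K)}\chi_{Q_K}\Big),\qquad A_K=\sum_{\hat I=K}|a_I| .
\]
The function $h_K$ vanishes off $Q_K$ and has $\mu$-integral zero. If $K'\subset K$ is a grid interval, then the oscillation of $h_K$ on $Q_{K'}$ is $O(A_K|K'|/|K|)$. Indeed, if $|K'|\le2^{-r}|K|$, then each $\theta_I$ equals the Lipschitz function $\psi_I(y)$ on $Q_{K'}$. Otherwise the bound $|h_K|\lesssim A_K$ suffices.

Let $\mathbb E_k$ be conditional expectation, with respect to $\mu$, onto the $\sigma$-algebra generated by the grid squares of side $2^{-k}$ and all Borel subsets of $\{x\ge2^{-k}\}$. These $\sigma$-algebras increase with $k$. Let $h_k$ and $A_k$ be the sums of $h_K$ and of $A_K\chi_{Q_K}$ over $|K|=2^{-k}$. Then $\mathbb E_kh_k=0$, so
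\[
h_k=\sum_{l\ge0}d_{k,l},\qquad d_{k,l}=(\mathbb E_{k+l+1}-\mathbb E_{k+l})h_k,\qquad|d_{k,l}|\lesssim2^{-l}A_k .
\]
For fixed $l$, the $d_{k,l}$ are martingale differences. Burkholder's inequality gives
\[
\Big\|\sum_kh_k\Big\|_{L^q(\mu)}\lesssim\sum_{l\ge0}2^{-l}\Big\|\Big(\sum_kA_k^2\Big)^{1/2}\Big\|_{L^q(\mu)} .
\]
Finally, $(\sum A_k^2)^{1/2}\le S(V^ra)$ by \eqref{eq:Vl}.
\end{proof}

\begin{theorem}\label{thm:red}
For $1<p,q<\infty$ we have $\Cemb\asymp C_S+C_\Pi$.
\end{theorem}

\begin{proof}
Apply the embedding to $\sum\pm a_I\Phi_I$ and average over the signs. Khintchine's inequality and \eqref{eq:Phi} give $C_S\lesssim\Cemb$. To estimate $\Pi a$ we may change the arguments of the $a_I$ so that $a_I\beta_I\ge0$. Lemmas \ref{lem:wav} and \ref{lem:err} then give $C_\Pi\lesssim\Cemb+C_S$.

Conversely, Lemma \ref{lem:err} gives $\|\mathcal Pf\|_{L^q(\mu)}\lesssim(C_S+C_\Pi)\|a\|$ for finite sums. If $F\in X\cap H^p$, the Poisson integrals of the partial sums of its wavelet expansion converge pointwise to $F$. By Fatou's lemma and Lemma \ref{lem:wav}, $\|F\|_{L^q(\mu)}\lesssim(C_S+C_\Pi)\|F\|_X$. For general $F\in X$, apply this to $F(\cdot+\varepsilon)$ and let $\varepsilon\to0$.
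\end{proof}

\section{Characterisation of the embeddings $X\hookrightarrow L^q(\mu)$}\label{sec:main}

When $p<2$, the adjoint of $\Pi$ resembles a paraproduct on $L^{p'}$ with $p'>2$. For such operators one testing condition does not suffice in general \cite{LT}. We obtain it here by grouping the levels according to the derivative which dominates the norm. The blocks below are modelled on the decomposition of weighted Bergman norms in \cite{PR13}.

\begin{definition}
An \emph{$n$-block} is a non-empty set of consecutive integers of the form $\{j:2^k\le\tilde\nu_n[0,2^{-j})<2^{k+1}\}$, $k\in\mathbb Z$. Put
\[
\Sigma_n(c)=\sum_{n\text{-blocks }B}\Big(\sum_{j\in B}v_n(j)^{2/p}|c_j|^2\Big)^{p/2}.
\]
Fix a partition $\mathbb Z=\Lambda_0\cup\dots\cup\Lambda_m$ such that $v_n(j)=\max_kv_k(j)$ for $j\in\Lambda_n$. A family $a$ \emph{lives on} $\Lambda_n$ if its non-zero entries have levels in $\Lambda_n$.
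\end{definition}

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item We have $\|c\|_E^p\asymp\sum_n\Sigma_n(c)$.
\item Let $p\le2$. Suppose that sets $\Gamma_i\subset\Lambda_n$ have disjoint convex hulls, and that no $n$-block meets two of them. Then $\sum_i\|c\chi_{\Gamma_i}\|_E^p\lesssim\|c\|_E^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $n$, and let $t_k$ be the sum of $4^{jn}|c_j|^2$ over the block with index $k$. The decreasing rearrangement of $x\mapsto\sum_{2^{-j}>x}4^{jn}|c_j|^2$ with respect to $\tilde\nu_n$ lies between $t_k$ and $\sum_{i\ge k-1}t_i$ on $[2^{k-1},2^k)$. By the discrete Hardy inequality, the integral of its power $p/2$ is comparable to $\sum_k2^kt_k^{p/2}\asymp\Sigma_n(c)$.

For the second part fix $0\le k\le m$. A $k$-block meets at most two of the $\Gamma_i$ without containing them. So the sets which lie in no single $k$-block contribute at most $2\Sigma_k(c)$ to $\sum_i\Sigma_k(c\chi_{\Gamma_i})$. If $\Gamma_i$ does lie in one $k$-block, then $v_k\le v_n$ on $\Gamma_i$ and $p\le2$ give
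\[
\Sigma_k(c\chi_{\Gamma_i})\le\Big(\sum_{j\in\Gamma_i}v_n(j)^{2/p}|c_j|^2\Big)^{p/2}\le\Sigma_n(c\chi_{\Gamma_i}).
\]
By hypothesis, these last terms sum to at most $\Sigma_n(c)$.
\end{proof}

Let $n\ge1$. If $i\le j$ belong to $\Lambda_n$ and to the same $n$-block, then $\kappa_i\asymp2^{-(j-i)(np-1)}\kappa_j$. Since $\kappa_i\to\infty$ as $i\to-\infty$, each $j\in\Lambda_n$ has a least such $i$, which we call $j^\circ$. Put $\delta_j=2^{-(j-j^\circ)(np-1)/2}$. Any fixed positive power of $\delta_j$ has uniformly bounded sums over the levels of $\Lambda_n$ in one $n$-block. Together with Lemma \ref{lem:blocks}, this gives
\begin{equation}\label{eq:gain}
\kappa_{j^\circ}\asymp\delta_j^2\kappa_j,\qquad\sum_{j\in\Lambda_n}\sum_{I\in\D_j}\delta_j\kappa_j|a_I|^p\lesssim\|a\|^p\qquad(n\ge1).
\end{equation}
On $\Lambda_0$ we use instead the classical maximal function argument, as in \cite{JPP13}.

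\begin{lemma}\label{lem:zero}
Let $p\le q<\infty$ and suppose that $\mu(Q_I)^{1/q}\le C\kappa_I^{1/p}$ for all $I\in\D$. If $a$ is finitely supported and lives on $\Lambda_0$, then
\[
\|Sa\|_{L^q(\mu)}\lesssim C\|a\|,\qquad\|\Pi a\|_{L^q(\mu)}\lesssim(C+C_S)\|a\| .
\]
\end{lemma}

\begin{proof}
We may assume $a_I\beta_I\ge0$. Let $H(z)=Sa(z)+\mathcal M[\Theta a(x+i\cdot)](y)$. By \eqref{eq:W}, $\|H\|_{L^p(\nu_0)}\lesssim\|a\|$.

Suppose that $Sa(z)+|\Theta a(z)|>\lambda>0$. Let $j$ be the largest level occurring in $a$ with $2^{-j}>x$, and let $y\in I\in\D_j$. For each $z'=x'+iy'\in Q_I$ we have $Sa(z')\ge Sa(z)$. Also $\Theta a(x+i\cdot)$ is the projection of $\Theta a(x'+i\cdot)$ onto the levels at most $j$. The bound for the kernel of this projection gives $|\Theta a(z)|\lesssim H(z')$. Hence $z\in Q_I\subset\{H>c\lambda\}$ for a fixed $c>0$.

As $j\in\Lambda_0$, we have $\kappa_I\lesssim\nu_0(Q_I)$. Summing over the maximal squares obtained in this way, we get
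\[
\mu\{Sa+|\Theta a|>\lambda\}\lesssim C^q\,\nu_0\{H>c\lambda\}^{q/p}.
\]
The Lorentz space inclusion $L^p\subset L^{p,q}$ now bounds both $\|Sa\|_{L^q(\mu)}$ and $\|\Theta a\|_{L^q(\mu)}$ by a multiple of $C\|a\|$. Finally apply \eqref{eq:err2}.
\end{proof}

We can now state the criterion for $q=p$. Let $\Ctest$, $\Cbox$, $\Cosc$ and $\Cpack$ be the best constants in
\begin{align}
\Big|\int_{Q_J}F\,d\mu\Big|&\le\Ctest\,\mu(Q_J)^{1/p'}\|F\|_X&&(\text{all }J,\ \text{bounded }F\in X),\tag{T}\\
\mu(Q_I)&\le\Cbox^p\,\kappa_I&&(I\in\D),\tag{B}\\
\big[(|\beta_I|)_{I^*\subset J}\big]_1&\le\Cosc\,\mu(Q_J)^{1/p'}&&(\text{all intervals }J),\tag{O}\\
\big[(\mu(Q_I))_{I\subset J}\big]_2&\le\Cpack^2\,\mu(Q_J)^{1-2/p}&&(J\in\D).\tag{P}
\end{align}
Condition (P) is imposed only for $p>2$. For $p\le2$ we set $\Cpack=0$.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $m<\infty$, and let the $\tilde\nu_n$ satisfy $(\Delta_2)$, with $\tilde\nu_0\ne0$. The following are equivalent.
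\begin{enumerate}
\item The embedding $A^p(\Cp,(\nu_n)_{n=0}^m)\hookrightarrow L^p(\mu)$ is bounded.
\item Condition \textup{(T)} holds and, if $p>2$, so does \textup{(P)}.
\item Conditions \textup{(B)} and \textup{(O)} hold and, if $p>2$, so does \textup{(P)}.
\end{enumerate}
Moreover, with constants depending only on $m$, $p$ and $R$,
\[
\Cemb\asymp\Ctest+\Cpack\asymp\Cbox+\Cosc+\Cpack .
\]
\end{theorem}

\begin{proof}
The main task is to prove
\begin{equation}\label{eq:goal}
C_S\lesssim\Cbox+\Cpack,\qquad C_\Pi\lesssim\Cbox+\Cosc .
\end{equation}

\emph{Step 1: \eqref{eq:goal} implies the theorem.} By Theorem \ref{thm:red}, it gives $\Cemb\lesssim\Cbox+\Cosc+\Cpack$. H\"older's inequality gives $\Ctest\le\Cemb$. For $p>2$, the estimate
\[
\sum_{I\subset J}|a_I|^2\mu(Q_I)\le\int_{Q_J}(Sa)^2\,d\mu\le C_S^2\,\mu(Q_J)^{1-2/p}\|a\|^2
\]
and Lemma \ref{lem:seq} give $\Cpack\lesssim C_S\lesssim\Cemb$.

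Taking $F=\Phi_I$ in (T) gives $\Cbox\lesssim\Ctest$. If $a$ is finitely supported in $\{I:I^*\subset J\}$, then $\sum a_I\beta_I=\int_{Q_J}\Theta a\,d\mu$. Use \eqref{eq:err1} to replace $\Theta a$ by $\mathcal Cf+\overline{\mathcal C\bar f}$, and apply (T) to both terms. By Lemmas \ref{lem:seq} and \ref{lem:wav} and by \eqref{eq:goal},
\[
\Cosc\lesssim\Ctest+C_S\lesssim\Ctest+\Cpack .
\]

\emph{Step 2: stopping intervals.} Let $\mathcal K$ be a finite family of intervals from one grid whose squares have positive mass. Let $0\le g\in L^s(\mu)$, $1<s<\infty$, and let $g_K$ be the $\mu$-mean of $g$ on $Q_K$. Select the maximal members of $\mathcal K$. Inside each selected $K$, select the maximal $K'\in\mathcal K$ with $g_{K'}>2g_K$, and repeat. Let $\pi(K)$ be the smallest selected interval containing $K$.

At least half the mass of a selected square lies outside the smaller selected squares. So Doob's maximal inequality gives the usual estimates
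\begin{equation}\label{eq:stop}
g_K\le2g_{\pi(K)},\qquad\sum_{K\text{ selected}}g_K^s\,\mu(Q_K)\lesssim\|g\|_{L^s(\mu)}^s .
\end{equation}

To bound $\Pi a$, we may assume that the intervals $\hat I$ with $a_I\neq0$ form such a family $\mathcal K$. Take $s=p'$ and $\|g\|_{L^{p'}(\mu)}=1$. By \eqref{eq:stop} and H\"older's inequality,
\begin{equation}\label{eq:dual}
\Big(\int g\,\Pi a\,d\mu\Big)^p\lesssim\sum_{K\text{ selected}}\Big(\mu(Q_K)^{-1/p'}\sum_{\pi(\hat I)=K}|a_I\beta_I|\Big)^p .
\end{equation}
Note that $\pi(\hat I)=K$ implies $I^*\subset K$.

\emph{Step 3: the case $p\ge2$.} Here $\sum_K\|a^K\|^p\le\|a\|^p$ whenever the $a^K$ are restrictions of $a$ to disjoint sets of intervals. Take $a^K$ to be the restriction to $\{\pi(\hat I)=K\}$. By (O) and Lemma \ref{lem:seq}, the $K$th term in \eqref{eq:dual} is $O(\Cosc^p\|a^K\|^p)$. Thus $C_\Pi\lesssim\Cosc$.

If $p=2$, then $\|a\|^2=\sum\kappa_I|a_I|^2$, so $C_S=\Cbox$. If $p>2$, apply Step 2 to the intervals $I$ in the support of $a$ with $\mu(Q_I)>0$, taking $s=p/(p-2)$. With $a^K$ now the restriction to $\{\pi(I)=K\}$, condition (P) gives
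\[
\int g\,(Sa)^2d\mu\lesssim\Cpack^2\sum_Kg_K\,\mu(Q_K)^{1/s}\|a^K\|^2\lesssim\Cpack^2\|g\|_{L^s(\mu)}\|a\|^2 .
\]
Hence $C_S\lesssim\Cpack$.

\emph{Step 4: the case $p<2$.} By splitting $a$, it is enough to consider families living on one $\Lambda_n$. Let $n\ge1$ and $I\in\D_j$ with $j\in\Lambda_n$. Then $Q_{\hat I}$ is covered by two dyadic squares of level $j^\circ-r$, so by \eqref{eq:gain}
\begin{equation}\label{eq:small}
\mu(Q_I)\le\mu(Q_{\hat I})\lesssim\Cbox^p\,\delta_j^2\kappa_j .
\end{equation}
For $a$ living on $\Lambda_n$ it follows that
\[
\int(Sa)^p\,d\mu\le\sum|a_I|^p\mu(Q_I)\lesssim\Cbox^p\|a\|^p .
\]
With Lemma \ref{lem:zero} this proves $C_S\lesssim\Cbox$. That lemma then also bounds $\Pi$ on families living on $\Lambda_0$.

It remains to estimate \eqref{eq:dual} when $a$ lives on $\Lambda_n$, $n\ge1$. Define $\ell(K)$ by $|K|=2^{r-\ell(K)}$. Call an interval $I\in\D_j$ in the support of $a$ \emph{shallow} if $j$ and $\ell(\pi(\hat I))$ lie in the same $n$-block, and \emph{deep} otherwise.

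For fixed $K$, the levels of the shallow $I$ with $\pi(\hat I)=K$ lie in one block. At each level, $\sum\mu(Q_{\hat I})\le2^r\mu(Q_K)$. Summing over these $I$, with $j$ the level of $I$, and using \eqref{eq:small}, we obtain
\begin{align*}
\sum|a_I\beta_I|&\lesssim\Big(\sum\delta_j^{-1}\mu(Q_{\hat I})|a_I|^p\Big)^{1/p}\Big(\sum\delta_j^{p'/p}\mu(Q_{\hat I})\Big)^{1/p'}\\
&\lesssim\Cbox\Big(\sum\delta_j\kappa_j|a_I|^p\Big)^{1/p}\mu(Q_K)^{1/p'} .
\end{align*}
By \eqref{eq:gain}, the shallow intervals contribute $O(\Cbox^p\|a\|^p)$ to \eqref{eq:dual}.

Let $a^K$ be the restriction of $a$ to the deep $I$ with $\pi(\hat I)=K$. By (O), the deep intervals contribute $O(\Cosc^p\sum_K\|a^K\|^p)$. Fix $y$, and let $\Gamma_K$ be the set of levels $j$ with $a^K_j(y)\ne0$. The intervals $\hat I$ with $y\in I$ and $a_I\ne0$ are nested, so the $\Gamma_K$ have disjoint convex hulls.

No $n$-block meets two of them. Indeed, suppose that $j<j'$ lie in one $n$-block, with $j\in\Gamma_K$, $j'\in\Gamma_{K'}$ and $K'\neq K$. Let $I,I'$ be the corresponding intervals containing $y$. Then $\widehat{I'}\subset K'\subsetneq\hat I$, so $j<\ell(K')\le j'$. This makes $I'$ shallow, a contradiction.

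The second part of Lemma \ref{lem:blocks} therefore applies for every $y$. Integrating in $y$ gives $\sum_K\|a^K\|^p\lesssim\|a\|^p$, which completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:sums}
Suppose in addition that $p=2$, or that there is $\lambda>1$ with $\tilde\nu_n[0,\lambda t)\ge2\tilde\nu_n[0,t)$ for all $n$ and $t$. Then $X\hookrightarrow L^p(\mu)$ if and only if, for some $C$,
\[
\mu(Q_I)\le C\kappa_I\quad(I\in\D),\qquad\sum_{I^*\subset J}\kappa_I^{1-p'}|\beta_I|^{p'}\le C\mu(Q_J)\quad(\text{all }J),
\]
and, when $p>2$,
\[
\sum_{I\subset J}\Big(\frac{\mu(Q_I)}{\kappa_I}\Big)^{2/(p-2)}\mu(Q_I)\le C\mu(Q_J)\qquad(J\in\D).
\]
\end{corollary}

\begin{proof}
Under the second hypothesis the blocks have bounded length. In either case $\|a\|^p\asymp\sum\kappa_I|a_I|^p$. Now compute $[\,\cdot\,]_\tau$ by Lemma \ref{lem:seq}.
\end{proof}

\begin{remark}
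Replacing $|\beta_I|$ by $\mu(Q_I)$ produces a tree condition of the kind used in \cite{ARS,K3}, and this loses information. Take $\mu=\sum_kk^{-2}\delta_{x_k}\otimes dy$, with point masses at $x_k\to0$ sufficiently fast. Then $\mu(Q_I)\lesssim|I|$ and every $\beta_I$ vanishes. So $\mu$ is a Carleson measure for $H^2$, although its tree sums diverge. For $p>2$, $d\tilde\nu_0=dx$ and $d\tilde\nu_1=x^{p-1}dx$, we have $\kappa_I\asymp|I|+|I|^2$. The same measure then satisfies (B) and (O) but not (P).
\end{remark}

For $p<q$ cancellation plays no role. The necessary condition of \cite{K3} becomes sufficient once all larger scales are taken into account.

\begin{theorem}\label{thm:pq}
Let $X$ be as in Theorem \ref{thm:main}, let $1<p<q<\infty$, and put $G_j=\sum_{i\le j}\kappa_i^{1-p'}$. The norm of the embedding $X\hookrightarrow L^q(\mu)$ is comparable to
\[
\sup_{j\in\mathbb Z}\ \sup_{I\in\D_j}\ \mu(Q_I)^{1/q}\,G_j^{1/p'} .
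\]
\end{theorem}

\begin{proof}
Fix $I\in\D_j$ and $j_0\le j$. For $j_0\le i\le j$ let $I_i\in\D_i$ contain $I$, and put $a_{I_i}=\kappa_i^{1-p'}$. Let $G$ be the sum of these numbers. Since $\nu_n(Q_{I_{i+1}})\le\frac12\nu_n(Q_{I_i})$, the discrete Hardy inequality gives $\|a\|^p\lesssim\sum_i\kappa_ia_{I_i}^p=G$. By \eqref{eq:Phi}, $G\mu(Q_I)^{1/q}\lesssim\Cemb G^{1/p}$. Letting $j_0\to-\infty$ proves the lower bound.

For the upper bound, scale $\mu$ so that the supremum is $1$. Then Lemma \ref{lem:zero} applies with $C=1$. Both $Sa$ and $\Pi a$ are dominated by a multiple of $\sum|a_I|\chi_{Q_{\hat I}}$. By Theorem \ref{thm:red}, it is therefore enough to bound this sum when $a$ lives on $\Lambda_n$, $n\ge1$, and the $\hat I$ lie in one grid. We use Hedberg's method \cite{He}.

Put $\rho_j=(\delta_j\kappa_j)^{1-p'}$ on $\Lambda_n$ and $\rho_j=0$ elsewhere, and let $u_j=\sum_{i\le j}\rho_i$. By \eqref{eq:gain}, $\rho_j\asymp\delta_j^{p'-1}\kappa_{j^\circ}^{1-p'}$ on $\Lambda_n$, so $u_j\lesssim G_j\asymp G_{j-r}$. Hence $\mu(Q_K)\lesssim u_j^{-q/p'}$ whenever $j\in\Lambda_n$ and $|K|=2^{r-j}$.

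Let $g\ge0$ have norm $1$ in $L^{q'}(\mu)$, and let $g^*$ be its maximal function with respect to $\mu$ and the grid squares. For $z\in Q_K$ we have $\int_{Q_K}g\,d\mu\le\min\{\mu(Q_K)^{1/q},\mu(Q_K)g^*(z)\}$. Since $\rho_j=u_j-u_{j-1}$, it follows that
\begin{align*}
\sum_j\rho_j\sum_{|K|=2^{r-j}}\Big(\int_{Q_K}g\,d\mu\Big)^{p'}
&\lesssim\int g\int_0^\infty\min\{u^{-1/p},u^{-q/p}(g^*)^{p'/p}\}\,du\,d\mu\\
&\lesssim\int g\,(g^*)^{q'-1}d\mu\lesssim1 .
\end{align*}
H\"older's inequality and \eqref{eq:gain} now give $\sum|a_I|\int_{Q_{\hat I}}g\,d\mu\lesssim\|a\|$, as required.
\end{proof}

\section{Weighted admissibility for diagonal semigroups}\label{sec:adm}

Write $\mathfrak Lu(z)=\int_0^\infty e^{-tz}u(t)\,dt$ and $\|u\|_{L^2_w}^2=\int_0^\infty|u|^2w\,dt$. A measurable weight $w:(0,\infty)\to(0,\infty)$ is \emph{pointwise doubling} with constant $D$ if $w(s)\le Dw(t)$ whenever $1/2\le s/t\le2$. This class contains all powers, and all the weights $w_{(m)}$ of \cite{K1,K2,K3} with $m<\infty$.

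\begin{theorem}\label{thm:L2}
Let $w$ be pointwise doubling and let $\mu\ne0$. Then $\mathfrak L:L^2_w(0,\infty)\to L^2(\mu)$ is well defined and bounded if and only if \eqref{eq:L2test} holds. The best constant in \eqref{eq:L2test} is comparable to $\|\mathfrak L\|^2$, with constants depending only on $D$.
\end{theorem}

\begin{proof}
For integrable $u$, Fubini's theorem gives
\begin{equation}\label{eq:fub}
\int_Q\mathfrak Lu\,d\mu=\int_0^\infty u(t)\int_Qe^{-tz}\,d\mu(z)\,dt .
\end{equation}
Necessity follows from the Cauchy--Schwarz inequality and duality.

Conversely, assume \eqref{eq:L2test}. Choose $m$ with $4^m\ge2D$. For $\varepsilon>0$, let $\tilde\nu_0$ be a point mass $\varepsilon$ at $0$, let
\[
d\tilde\nu_m=x^{2m-1}w(1/x)\,dx,
\]
and let the other $\tilde\nu_n$ vanish. Summing over dyadic ranges of $x$ shows that
\[
\tilde\nu_m[0,t)\asymp t^{2m}w(1/t),\qquad t^{2m}\int e^{-2xt}\,d\tilde\nu_m(x)\asymp w(t).
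\]
So $(\Delta_2)$ holds with $R$ depending only on $D$. By the Paley--Wiener theorem, the corresponding space with $p=2$ is $X=\mathfrak L(L^2_{w+\varepsilon})$, and $\|\mathfrak Lu\|_X\asymp\|u\|_{L^2_{w+\varepsilon}}$ uniformly in $\varepsilon$.

If $\mathfrak Lu\in X$ is bounded, apply \eqref{eq:fub} to $e^{-st}u(t)$ and let $s\to0^+$. This gives $\Ctest^2\lesssim C$. By Theorem \ref{thm:main},
\[
\|\mathfrak Lu\|_{L^2(\mu)}^2\lesssim C\|u\|_{L^2_{w+\varepsilon}}^2 .
\]
Letting $\varepsilon\to0$ proves the embedding for $u$ compactly supported in $(0,\infty)$.

Applied to a square of positive mass, \eqref{eq:L2test} shows that $1/w$ is integrable near $0$. By doubling, $1/w$ grows at most polynomially at infinity. Thus $\mathfrak Lu$ converges absolutely on $\Cp$ for every $u\in L^2_w$, and Fatou's lemma finishes the proof.
\end{proof}

Let $(\mathbb T_t)_{t\geq0}$ be a $C_0$-semigroup on a Hilbert space, whose generator $A$ has a Riesz basis of eigenvectors with eigenvalues $\lambda_k$, $\re\lambda_k<0$. Let the control operator $B:\mathbb C\to\mathcal D(A^*)'$ correspond to the sequence $(b_k)$. It is \emph{$L^2_w$-admissible} if
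\[
\Big\|\int_0^\infty\mathbb T_tBu(t)\,dt\Big\|\le C\|u\|_{L^2_w}\qquad(u\in L^2_w(0,\infty)).
\]
By \cite[Theorem 2.1]{JPP14}, this is equivalent to the boundedness of $\mathfrak L:L^2_w\to L^2(\mu)$ for $\mu=\sum_k|b_k|^2\delta_{-\lambda_k}$. Theorem \ref{thm:L2} therefore gives the following criterion.

\begin{corollary}
Let $A$ and $B$ be as above, and let $w$ be pointwise doubling. Then $B$ is $L^2_w$-admissible if and only if there is $C$ such that, for every Carleson square $Q$,
\[
\int_0^\infty\Big|\sum_{-\lambda_k\in Q}|b_k|^2e^{\lambda_kt}\Big|^2\frac{dt}{w(t)}\le C\sum_{-\lambda_k\in Q}|b_k|^2 .
\]
\end{corollary}

Box and resolvent conditions are known to be insufficient in the Dirichlet range \cite{St,Wy}, but there a criterion with a positive kernel takes their place. The following example shows that for general doubling weights the cancellation in \eqref{eq:L2test} is essential.

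\begin{example}\label{ex}
\emph{There are a space $X=A^2(\Cp,(\nu_n)_{n=0}^m)$ with $m<\infty$, a Carleson measure $\mu$ for $X$, and a bi-Lipschitz map $h:\mathbb R\to\mathbb R$, such that the image of $\mu$ under $x+iy\mapsto x+ih(y)$ is not a Carleson measure for $X$.}

Put $j_0=k_0=0$, and $j_s=(2s)^2$, $k_s=(2s+1)^2$ for $s\ge1$. Define $w$ by
\[
\frac1{w(t)}=\min\{1,t^{-2}\}+\sum_{s\ge1}2^{-s}\min\{2^{-j_s}t,\,2^{j_s}/t\}^2 .
\]
This weight is pointwise doubling and $w\ge1/2$. By the proof of Theorem \ref{thm:L2} with $\varepsilon=1$, $X=\mathfrak L(L^2_w)$ is one of our spaces, and $\kappa_j\asymp2^{-j}w(2^j)$.

Let $\eta$ be the law of a point of $[0,1)$ whose binary digits in positions $k_1,k_2,\dots$ are zero, the other digits being independent and fair. Let $Y_s\subset[0,1)$ be the set where the digits in positions $k_1,\dots,k_{s-1}$ vanish. Then $\eta$ agrees with $2^{s-1}\chi_{Y_s}\,dy$ on dyadic intervals of level $k_s-1$.

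Put $e(j)=\#\{s\ge1:k_s\le j\}$ and $\omega_j=2^{e(j)-j}$. An interval of $\D_j$ has mass at most $\omega_j$, and for $j\ge0$ its mass is $0$ or $\omega_j$. The $\omega_j$ are non-increasing, with $\omega_{j+2}\le\omega_j/2$. Since $e(j)\le s+|j-j_s|$ for every $s$,
\begin{equation}\label{eq:om}
\frac{\omega_j}{\kappa_j}\lesssim\sum_{s\ge0}2^{-|j-j_s|}\quad(j\ge0),\qquad\omega_j\lesssim\kappa_j\quad(j\in\mathbb Z).
\end{equation}

We first show that the measures $\delta_x\otimes\eta$ are Carleson for $X$, uniformly in $x>0$. Condition (B) follows from \eqref{eq:om}. By Corollary \ref{cor:sums}, it remains to check that
\[
\sum_{I^*\subset J}\frac1{\kappa_I}\Big|\int\psi_I\,d\eta\Big|^2\lesssim\eta(J).
\]
The levels with $\omega_j>\eta(J)$ contribute at most a multiple of $\sum\eta(J)^2/\omega_j\lesssim\eta(J)$.

Now let $\omega_j\le\eta(J)$, so that $k_{s-1}\le j<k_s$ for some $s\ge1$. At level $j$ there are $O(\eta(J)/\omega_j)$ non-zero terms. If $I^*$ contains no boundary point of $Y_s$, comparison with $2^{s-1}\chi_{Y_s}\,dy$ gives $|\int\psi_I\,d\eta|\lesssim2^{j-k_s}\omega_j$. The set $Y_s$ is a union of intervals of level $k_{s-1}$, each of mass $2^{j-k_{s-1}}\omega_j$. So there are $O(1+2^{k_{s-1}-j}\eta(J)/\omega_j)$ other terms, and for these $|\int\psi_I\,d\eta|\lesssim\omega_j$. Level $j$ thus contributes at most a multiple of
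\[
\omega_j+\eta(J)\,\frac{\omega_j}{\kappa_j}\,\big(2^{j-k_s}+2^{k_{s-1}-j}\big).
\]
These bounds sum to $O(\eta(J))$ by \eqref{eq:om}, because $j_s$ is at distance at least $s$ from $\{k_0,k_1,\dots\}$.

We now distort the gaps of $\eta$. On $Y_s\setminus Y_{s+1}$, $s\ge1$, let $h'=3/2$ where the digit in position $j_s$ is $0$, and $h'=1/2$ where it is $1$. Let $h'=1$ elsewhere, and $h(0)=0$. By independence of the digits, $h$ maps $[0,1)$ onto itself. For the same reason, it multiplies the length of each interval of level $k_s-1$ in $Y_s$ by $5/4$ or $3/4$, according to the digit in position $j_s$.

Let $\tilde\eta$ be the image of $\eta$ under $h$, and let $I$ be one of the $2^{j_s-s}$ intervals of level $j_s-1$ in $Y_s$. On the images of the left and right halves of $I$, the measure $\tilde\eta$ agrees with $\frac45\,2^{s-1}dy$ and $\frac43\,2^{s-1}dy$ respectively, up to an error $O(2^{s-k_s})$ on any subinterval. Put $\ell=2^{-j_s-1}$. For large $s$, and $y$ within $\ell/4$ of the image of the midpoint of $I$, it follows that
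\[
\tilde\eta[y,y+\ell)-\tilde\eta[y-\ell,y)\gtrsim2^s\ell .
\]
So the square of the left side has integral over $\mathbb R$ at least a multiple of $2^s\ell^2$. By Plancherel's theorem,
\[
2^{-s}\int_0^\infty\min\{\ell t,1/(\ell t)\}^2\,\Big|\int e^{-ity}\,d\tilde\eta(y)\Big|^2dt\gtrsim1 .
\]
Summing over $s$, we find that the left side of \eqref{eq:L2test}, for $\delta_x\otimes\tilde\eta$ and $Q=Q_{[0,1)}$, tends to infinity as $x\to0$. Choose $x_k\in(0,1)$ at which it exceeds $4^k$. Then $\mu=\sum_{k\ge1}2^{-k}\delta_{x_k}\otimes\eta$ is a Carleson measure for $X$, and its image is not.
\end{example}

\begin{remark}
The map in Example \ref{ex} preserves every condition $\mu(Q_I)\le C\phi(|I|)$ with $\phi$ pointwise doubling. It also preserves the boundedness on $L^2(\mu)$ of every positive kernel $\phi(|z+\bar\zeta|)$ with such a $\phi$. Hence no combination of these conditions describes the Carleson measures of all the spaces $A^2(\Cp,(\nu_n)_{n=0}^m)$.

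We have not treated $m=\infty$ or $p=1$. For $1<q<p$ we have proved only the reduction in Theorem \ref{thm:red}.
\end{remark}

\end{document}
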